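\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EV}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]

\title{Convergence of Gram Matrix Spectra\\ Using a One-Step Exponential Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a Gram matrix offer a way to measure the entropy of data without fitting a density. The statistical basis of this approach is the main convergence theorem of Sanchez Giraldo, Rao and Principe: for a kernel bounded by $C$ and a sample of size $N$, the ordered empirical and population spectra are within $\ell^2$ distance $C\sqrt{2\log(2/\delta)/N}$ with probability at least $1-\delta$. We give a short, self-contained proof with exactly this constant. Expanding a square and applying Hoeffding's lemma to one real variable shows that the $k$th observation multiplies a certain exponential moment by at most $e^{1/(N+k)}$, and the product of these factors is at most $2$. Bessel's inequality then transfers the bound from operators to eigenvalues. The proof needs neither Kato's perturbation theorem, nor a concentration theorem in Hilbert space, nor McDiarmid's inequality.
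\end{abstract}

\section{Introduction}

Entropy is a function of a probability law, while a learning algorithm sees only a sample. Sanchez Giraldo, Rao and Principe \cite{SRP} bridge the two with a positive definite kernel $\kappa$. They form the Gram matrix $K_{ij}=\kappa(X_i,X_j)$, scale it to a matrix $A$ of unit trace, and evaluate
\begin{equation}\label{eq:entropy}
S_\alpha(A)=\frac{1}{1-\alpha}\log_2\tr A^\alpha .
\end{equation}
Since \eqref{eq:entropy} depends only on eigenvalues, its use as an estimator rests on the convergence of the spectrum. Their main theorem \cite[Theorem 6.2]{SRP}, restated below as Theorem \ref{thm:main}, bounds the $\ell^2$ error of the ordered spectrum by
\begin{equation}\label{eq:radius}
C\sqrt{\frac{2\log(2/\delta)}{N}}
\end{equation}
with probability at least $1-\delta$, whenever $\kappa(x,x)\le C$. The dimension of the data does not appear.

The $\ell^2$ comparison of these spectra goes back to Koltchinskii and Gin\'e \cite{KG}. The argument in \cite{SRP} follows Rosasco, Belkin and De Vito \cite{RBD}, who obtain twice the radius \eqref{eq:radius}. It imports two theorems: Kato's inequality for the variation of discrete spectra \cite{Kato}, and the Hilbert space version of Hoeffding's inequality \cite{Pinelis}. As quoted in \cite{SRP}, the latter needs a bound on the \emph{centered} summands. Their norms can be arbitrarily close to $\sqrt2\,C$, so \eqref{eq:radius} does not follow by direct substitution. An uncentered version with the required constant is sometimes quoted, for instance in \cite[Lemma 29]{LL}, and we claim no priority for the tail bound itself.

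The simplest alternative we know is due to Bonami and Karoui \cite[Theorem 4]{BK}, who build on ideas of Shawe-Taylor and coauthors \cite{SWCK} to avoid vector-valued inequalities. They bound the mean error through a second moment computation, Ky Fan's maximum principle and Abel summation. They then bound the fluctuations through Cauchy interlacing and McDiarmid's inequality. The resulting radius is
\begin{equation}\label{eq:BK}
\frac{C}{\sqrt N}\Bigl(1+\sqrt{\log(1/\delta)}\Bigr).
\end{equation}
This improves on \eqref{eq:radius} for small $\delta$. It is larger throughout $0.05\le\delta\le0.95$, so it does not give the whole theorem.

Here we replace the two stages, mean and fluctuations, by a single induction on the sample size. Its step is a three-line computation from Hoeffding's scalar lemma \cite{Hoeffding}, the same lemma with which the usual proof of McDiarmid's inequality begins. The induction gives \eqref{eq:radius} for every $\delta$, and a different starting value gives \eqref{eq:BK}. The quantity we track, the exponential of a squared partial sum divided by shifted time, is familiar from Robbins's normal mixture martingale \cite{Robbins}. Our contribution is to bound its growth directly, with no Gaussian mixing and no loss from centering. The remaining, deterministic step is classical, and we prove it in full as well.

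Section \ref{sec:setting} introduces the operators and compares their eigenvalues. Section \ref{sec:main} proves the theorem, and Section \ref{sec:consequences} draws two consequences. The appendix discusses the Hadamard product inequalities of \cite{SRP}, on which the theorem does not depend.

\section{Gram Matrices and the Spectra of Positive Operators}\label{sec:setting}

Let $X,X_1,\dots,X_N$ be independent and identically distributed in $\mathcal X$. Write $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a real separable Hilbert space $\mathcal H$, and suppose that $\kappa(x,x)\le C$ for some $C>0$. For $u\in\mathcal H$, let $u\otimes u$ be the operator $f\mapsto\langle u,f\rangle u$. Norms and inner products of operators are always the Hilbert--Schmidt ones, so that
\begin{equation}\label{eq:rankone}
\langle u\otimes u,\,v\otimes v\rangle=\langle u,v\rangle^2 .
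\end{equation}
The population and empirical operators of \cite{SRP} are
\[
G=\EV[\phi(X)\otimes\phi(X)],\qquad
\widehat G_N=\frac1N\sum_{i=1}^N\phi(X_i)\otimes\phi(X_i).
\]
Both are positive semidefinite with trace at most $C$. If $\Phi:\mathbb R^N\to\mathcal H$ sends the $i$th coordinate vector to $\phi(X_i)$, then $\widehat G_N=\Phi\Phi^*/N$ and $K=\Phi^*\Phi$. Hence $\widehat G_N$ and $K/N$ have the same nonzero eigenvalues.

We list eigenvalues in decreasing order, with multiplicity, and pad finite lists with zeros. These lists are extended enumerations in the sense of \cite{SRP}.

The first lemma is the Hoffman--Wielandt inequality \cite{HW} for positive operators, which is equivalent to the positive case of von Neumann's trace inequality \cite{Mirsky}. We use the standard level-set proof of the rearrangement inequality \cite[Chapter 3]{LiebLoss}.

\begin{lmm}[Ordered eigenvalues]\label{lmm:order}
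If $A$ and $B$ are positive semidefinite Hilbert--Schmidt operators with ordered eigenvalues $(a_i)$ and $(b_i)$, then $\sum_i(a_i-b_i)^2\le\|A-B\|^2$.
\end{lmm}

\begin{proof}
Since $\|A\|^2=\sum_i a_i^2$ and $\|B\|^2=\sum_i b_i^2$, we must show that $\langle A,B\rangle\le\sum_i a_ib_i$. Let $(u_i)$ and $(v_j)$ be orthonormal eigenvectors for the positive eigenvalues of $A$ and $B$. For $s,t>0$, Bessel's inequality and the ordering give
\[
\sum_{i:\,a_i>s}\ \sum_{j:\,b_j>t}\langle u_i,v_j\rangle^2
\le\min\bigl(\#\{i:a_i>s\},\,\#\{j:b_j>t\}\bigr)
=\#\{i:a_i>s,\ b_i>t\}.
\]
Integrate over $s,t>0$. The left side becomes $\sum_{i,j}a_ib_j\langle u_i,v_j\rangle^2=\langle A,B\rangle$, and the right side becomes $\sum_i a_ib_i$.
\end{proof}

\section{Estimating the Spectrum One Observation at a Time}\label{sec:main}

\subsection{The Effect of One Observation}

Hoeffding's lemma states that a real random variable $Z$ confined to an interval of length $\ell$ satisfies
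\begin{equation}\label{eq:hoeffding}
\log\EV e^{tZ}\le t\EV Z+t^2\ell^2/8\qquad(t\in\mathbb R).
\end{equation}
We recall the usual proof \cite[Lemma 2.2]{BLM}. At $t=0$, the left side has value $0$ and derivative $\EV Z$. Its second derivative is the variance of $Z$ under the law reweighted by $e^{tZ}/\EV e^{tZ}$. This is at most $\ell^2/4$, because $Z$ stays within $\ell/2$ of the midpoint of the interval. Taylor's formula gives \eqref{eq:hoeffding}.

Put $Y=\phi(X)\otimes\phi(X)/C$ and $M=\EV Y=G/C$. By \eqref{eq:rankone}, any two values $y,y'$ of $Y$ have norm at most $1$ and a nonnegative inner product. Thus
\begin{equation}\label{eq:geometry}
\|y\|\le1,\qquad\|y-y'\|\le\sqrt2 .
\end{equation}

\begin{lmm}[One-step bound]\label{lmm:step}
For every fixed Hilbert--Schmidt operator $U$ and every $m>0$,
\[
\EV\exp\left(\frac{\|U+Y-M\|^2}{m+1}\right)
\le\exp\left(\frac1{m+1}+\frac{\|U\|^2}{m}\right).
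\]
\end{lmm}

\begin{proof}
Let $V=U-M$ and $Z=2\langle V,Y\rangle$. By \eqref{eq:geometry}, we have $\|V+Y\|^2\le1+\|V\|^2+Z$, and $Z$ lies in an interval of length $\sqrt8\,\|V\|$. Applying \eqref{eq:hoeffding} with $t=1/(m+1)$,
\begin{align*}
(m+1)\log\EV\exp\left(\frac{\|V+Y\|^2}{m+1}\right)
&\le1+\|V\|^2+2\langle V,M\rangle+\frac{\|V\|^2}{m+1}\\
&=1+\|U\|^2-\|M\|^2+\frac{\|U-M\|^2}{m+1}\\
&=1+\frac{m+1}{m}\|U\|^2-\frac{\|U+mM\|^2}{m(m+1)} .
\end{align*}
Drop the last term and divide by $m+1$.
\end{proof}

The point of grouping $M$ with $U$ is that we never have to bound $\|Y-M\|$, which can exceed $1$. For example, take $\kappa(x,y)=\mathbf 1\{x=y\}$ on two points of masses $p$ and $1-p$. Then $\|Y-M\|=\sqrt2\,(1-p)$ at the first point.

\subsection{Convergence of the Spectrum}

\begin{thm}[{\cite[Theorem 6.2]{SRP}}]\label{thm:main}
Let $\kappa$ be a positive definite kernel with $\kappa(x,x)\le C$, and let $(\lambda_i)$ and $(\widehat\lambda_i)$ be the ordered eigenvalues of $G$ and $\widehat G_N$. For every $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
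\[
\Bigl(\sum_i(\lambda_i-\widehat\lambda_i)^2\Bigr)^{1/2}
\le\|\widehat G_N-G\|
\le C\sqrt{\frac{2\log(2/\delta)}{N}} .
\]
\end{thm}

\begin{proof}
The first inequality is Lemma \ref{lmm:order}. For the second, let $Y_i=\phi(X_i)\otimes\phi(X_i)/C$ and $U_k=\sum_{i=1}^k(Y_i-M)$, with $U_0=0$. Since $Y_k$ is independent of $U_{k-1}$, Lemma \ref{lmm:step} with $m=N+k-1$ gives
\begin{equation}\label{eq:recursion}
\EV\exp\left(\frac{\|U_k\|^2}{N+k}\right)
\le e^{1/(N+k)}\,\EV\exp\left(\frac{\|U_{k-1}\|^2}{N+k-1}\right).
\end{equation}
Iterating over $k=1,\dots,N$,
\[
\EV\exp\left(\frac{\|U_N\|^2}{2N}\right)
\le\exp\left(\frac1{N+1}+\dots+\frac1{2N}\right)
\le\exp\left(\int_N^{2N}\frac{\mathrm ds}{s}\right)=2 .
\]
By Markov's inequality, $\|U_N\|^2\le2N\log(2/\delta)$ with probability at least $1-\delta$. Finally, $\widehat G_N-G=CU_N/N$.
\end{proof}

The normalization $\EV\kappa(X,X)=1$, which is also assumed in \cite{SRP}, was not needed.

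\section{Consequences for Confidence Bounds and Entropy}\label{sec:consequences}

\subsection{Other Confidence Radii}

Given $0<\theta<1$, choose $r>0$ with $\theta=N/(r+N)$, and run \eqref{eq:recursion} with $r+k$ in place of $N+k$. For $W=N\|\widehat G_N-G\|^2/C^2$, the same iteration gives
\[
\EV e^{\theta W}\le\frac{r+N}{r}=\frac1{1-\theta}.
\]
For $\xi>0$, take $\theta=\xi/(1+\xi)$. Markov's inequality yields
\[
\Pr\bigl[W>(1+\xi)^2\bigr]\le(1+\xi)e^{-\xi-\xi^2}\le e^{-\xi^2}.
\]
Together with Lemma \ref{lmm:order}, this recovers the radius \eqref{eq:BK} of Bonami and Karoui.

\subsection{Traces of Powers}

The entropy \eqref{eq:entropy} is computed from the trace of a power, and the theorem controls this trace through convexity. For related convergence questions, see \cite{OF}.

\begin{prop}\label{prop:trace}
Suppose that $\kappa(x,x)=1$ for all $x$. With probability at least $1-\delta$, simultaneously for all $\alpha\ge3/2$,
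\[
\bigl|\tr G^\alpha-\tr\widehat G_N^\alpha\bigr|\le\alpha\sqrt{\frac{2\log(2/\delta)}{N}} .
\]
\end{prop}

\begin{proof}
Both spectra are probability vectors. For any two such vectors $a$ and $b$, convexity and the Cauchy--Schwarz inequality give
\[
\sum_i(a_i^\alpha-b_i^\alpha)\le\alpha\sum_i a_i^{\alpha-1}(a_i-b_i)
\le\alpha\Bigl(\sum_i a_i^{2\alpha-2}\Bigr)^{1/2}\|a-b\|_2\le\alpha\|a-b\|_2 ,
\]
since $2\alpha-2\ge1$. Exchange $a$ and $b$, and apply Theorem \ref{thm:main}.
\end{proof}

The text following \cite[Theorem 6.2]{SRP} asserts this bound, multiplied by $C$, for all $\alpha>1$ and all kernels with $\EV\kappa(X,X)=1$ and $\kappa(x,x)\le C$. That assertion is false, and neither of our two restrictions can simply be removed.

First, let $\kappa(x,y)=\mathbf 1\{x=y\}$, with $X$ uniform on $2N$ points. Then $\tr G^\alpha=(2N)^{1-\alpha}$, while $\tr\widehat G_N^\alpha\ge N^{1-\alpha}$ because $\widehat G_N$ has unit trace and rank at most $N$. For $1<\alpha<3/2$, the difference is not $O(N^{-1/2})$.

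Second, let $\kappa(x,y)=xy$, with $X$ uniform on $\{0,\sqrt2\}$ and $N=1$. Then $C=2$, and the difference of traces is $2^\alpha-1$ with probability $1/2$. This violates the asserted bound for $\delta=1/4$ and large $\alpha$.

\section{Conclusions}

The dimension-free convergence theorem for Gram matrix spectra follows from Bessel's inequality and $N$ applications of Hoeffding's scalar lemma. The probabilistic step uses only that the rank-one operators generated by the kernel have bounded norms and nonnegative inner products. The argument also accounts for the form of the constant: the $2$ in $\log(2/\delta)$ comes from $\frac1{N+1}+\dots+\frac1{2N}\le\log2$.

\appendix
\section{The Hadamard Product Inequalities}

Separately from the convergence theorem, \cite[Proposition 4.1]{SRP} asserts that
\[
S_\alpha(B)\le S_\alpha(nA\circ B)\le S_\alpha(A)+S_\alpha(B)
\]
for $n\times n$ positive semidefinite matrices of unit trace with nonnegative entries and $A_{ii}=1/n$. We record the status of these two claims.

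The left inequality is a consequence of the majorization theorem of Bapat and Sunder \cite{BS}, and the standard argument is short. Let $(v_j)$ and $(u_i)$ be orthonormal eigenbases of $B$ and $nA\circ B$, with eigenvalues $(b_j)$ and $(c_i)$. Then
\[
c_i=\sum_jD_{ij}b_j,\qquad D_{ij}=n\,(u_i\circ v_j)^{\mathrm T}A\,(u_i\circ v_j)\ge0 .
\]
Since $nA\circ I=I$, every row and column of $D$ sums to $1$. Jensen's inequality gives $\sum_i c_i^\alpha\le\sum_j b_j^\alpha$ for $\alpha>1$ and the reverse for $0<\alpha<1$, as required.

The right inequality is false in general, reflecting the known failure of subadditivity for R\'enyi entropy. Take $x=(0,0,0,1)$ and $y=(0,0,1,0)$, and set $A_{ij}=\frac14\mathbf 1\{x_i=x_j\}$ and $B_{ij}=\frac14\mathbf 1\{y_i=y_j\}$. Each matrix has nonzero eigenvalues $\frac34,\frac14$, while $4A\circ B$ has $\frac12,\frac14,\frac14$. Therefore
\[
S_2(4A\circ B)=\log_2\tfrac{64}{24}>\log_2\tfrac{64}{25}=S_2(A)+S_2(B).
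\]
By continuity, the violation persists when both matrices are made strictly positive definite by mixing in a small proportion of $I/4$.

\end{document}
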